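# Quantifying the Benefits of Projection Head: Tight Sample Complexity at Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning trains an encoder together with a projection head and then throws the head away. Xue et al. (2024) explained this practice in a linear model by determining when the encoder has a smaller radius–margin ratio than the output of the head. That ratio bounds the downstream sample complexity only from above, so it does not decide which representation needs fewer labels. In the same model, we determine the sample complexity itself. We give a closed formula that is tight up to universal constants for every layer, every choice of feature weights and every sufficiently small target error $\varepsilon$. It covers the hard-margin SVM with an intercept and, up to an additive $O(\log(1/\varepsilon))$, without one. The formula shows that the radius–margin criterion can prefer the wrong layer by a factor proportional to the dimension, in either direction. We also find the largest possible saving from discarding a head that is at least as deep as the encoder. For features of equal downstream magnitude this saving is a constant factor, whereas discarding a shallower head can save a power of the dimension. Finally, we prove that gradient flow from a generic balanced initialization reaches the representations under study, which was previously assumed.

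## 1 Introduction

Contrastive learning (CL) is a standard way to obtain representations from unlabeled data. Since Chen et al. (2020), the loss has usually been applied to the output of a projection head, while downstream classifiers are trained on the input of that head. Even a linear head changes downstream accuracy. An invertible linear map loses no information, so its effect must be on the number of labels that the classifier needs.

Xue et al. (2024) introduced a model in which this effect can be studied with the encoder and the head trained jointly. They showed that feature weights become more unequal with depth. Their main comparison, Theorem 3.6 of their paper, gives a quantity $\Delta$ whose sign tells which layer has the smaller squared ratio $r$ of radius to margin. However, $r$ only yields an upper bound on the sample complexity. Showing that one layer is better than another also requires a lower bound.

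In this work, we prove matching upper and lower bounds for the hard-margin SVM trained on any layer (Theorem 3.4). They hold at finite sample size, with no condition on the dimension or on the decay of the feature weights. We use them to replace the criterion $\Delta$, to identify cases where it fails (Corollary 3.6), and to measure how much discarding the head can save (Theorem 4.1). For generic balanced initializations, we also remove the assumption that pretraining finds a global minimum (Theorem 3.3). All proofs are in Appendix A.

## 2 Additional Related Work

**Projection head.** Gui et al. (2023) fix the encoder and model its output as an isotropic Gaussian mixture. They compute the asymptotic downstream error when a linear head expands or shrinks the signal direction. Ouyang et al. (2025) bound the mutual information between encoder features and labels. Chaudhry (2026) studies the metric induced by the head and the Fisher information it removes. These works do not give two-sided bounds on the number of labels for a jointly trained network.

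**Sample complexity of maximum-margin classifiers.** Margin bounds (Bartlett & Shawe-Taylor, 1999; Hanneke & Kontorovich, 2026) apply to general separable distributions and need not be tight for a particular one. Sabato et al. (2013) give distribution-specific bounds, but their lower bound concerns the worst minimizer of the margin error. Montanari et al. (2019) find the limiting error of the SVM for Gaussian data in the proportional regime. The finite-sample results of Cao et al. (2021) and Wang & Thrampoulidis (2022) use conditions under which every training point is a support vector. Hashimoto et al. (2025) require nearly orthogonal noise vectors or a signal that dominates their norms.

The closest bounds are those of Tsigler et al. (2025), for ridge regression and minimum-norm interpolation when the tail of the covariance has large effective rank. Like them, we use the idea of Bartlett et al. (2020) that weak directions regularize strong ones. Shamir (2022) observed this asymptotically for the SVM. Our data model is narrower than theirs, but we analyze the SVM itself for every spectrum, including when most points are not support vectors. The proofs also use the small-ball method (Koltchinskii & Mendelson, 2015) and the device of leaving out one feature (El Karoui et al., 2013).

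## 3 Measuring the Effect of Projection Head in Self-Supervised CL

We work in the setting of Xue et al. (2024), at arbitrary depth. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Definition 3.1 (Pretraining data and augmentation).** The coordinates of $x\in\mathbb R^d$ are independent, and $x_i$ is uniform on $\{\pm\phi_i\}$ with $\phi_i>0$. An augmentation independently resamples the sign of each $x_i$ with probability $\alpha_i$. It then adds independent centered noise with covariance $\sigma^2I$.

**Definition 3.2 (Downstream task).** The coordinates of $x$ are independent, and $x_i$ is uniform on $\{\pm\hat\phi_i\}$ with $\hat\phi_i>0$. The label is $y=\operatorname{sign}(x_{j^*})$.

**Model.** Layer $l\le L$ computes $f_l(x)=W_l\cdots W_1x$, where $W_1\in\mathbb R^{p\times d}$ and $W_2,\dots,W_L\in\mathbb R^{p\times p}$. The weights are *balanced* if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l<L$. For $L=2$, the maps $f_1$ and $f_2$ give the pre-projection and post-projection representations.

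**Contrastive loss.** Pretraining uses the spectral loss (HaoChen et al., 2021)
$$\mathcal L=-2\,\mathbb E\langle f_L(x'),f_L(x^+)\rangle+\mathbb E\langle f_L(x'),f_L(x^-)\rangle^2 .$$
Here $x',x^+$ are independent augmentations of one input, and $x^-$ is an augmentation of an independent input.

### 3.1 Layer-wise Feature Weighting under Gradient Flow

Let
$$\beta_i=\frac{(1-\alpha_i)^2\phi_i^2}{\phi_i^2+\sigma^2},\qquad \gamma_i=\left(\frac{(1-\alpha_i)\phi_i}{\phi_i^2+\sigma^2}\right)^{1/L}.$$
Let $\mathcal I$ index the $\min(p,d)$ largest $\beta_i$. We assume that this set is unique.

**Theorem 3.3 (Weights of features).**

(a) *(Xue et al., 2024, Theorem 3.5 and Appendix B.)* At every balanced global minimizer, the vectors $f_l(e_1),\dots,f_l(e_d)$ are orthogonal. The norm of $f_l(e_i)$ is $\gamma_i^l$ if $i\in\mathcal I$, and is $0$ otherwise.

(b) Suppose all $\beta_i>0$, and start gradient flow from balanced weights. If $p\ge d$ and the initial $W_1$ has rank $d$, the flow converges to a balanced global minimizer. If $p<d$ and the $\beta_i$ are distinct, the same holds whenever the initial $W_1$ lies outside a fixed Lebesgue null set.

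From now on the network is a balanced global minimizer. We assume $f_l(e_{j^*})\ne0$, since otherwise every layer is independent of the label.

### 3.2 How Many Labels Does Each Layer Need?

Given $n$ downstream examples, the hard-margin SVM on layer $l$ solves
$$\min\|w\|^2\quad\text{subject to}\quad y_j\big(\langle w,f_l(x_j)\rangle+b\big)\ge1,\qquad j=1,\dots,n.$$
We write $\iota=0$ when $b$ is fixed at zero and $\iota=1$ when $b$ is free. If $b$ is free and all training labels agree, the classifier predicts that label. A score of zero counts as a mistake.

Let $\mathcal E_l(n)$ be the probability of a mistake on a fresh example, averaged over the training set. The *sample complexity* is
$$N_l(\varepsilon)=\min\{n\ge1:\mathcal E_l(n)\le\varepsilon\}.$$

Call $i\ne j^*$ a *nuisance feature* if $f_l(e_i)\neq0$. Its relative strength at layer $l$ is
$$\lambda_i^{(l)}=\frac{\hat\phi_i^2\,\gamma_i^{2l}}{\hat\phi_{j^*}^2\,\gamma_{j^*}^{2l}} .$$
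In this notation, the indicator of Xue et al. is $r_l=1+\sum_i\lambda_i^{(l)}$, and their $\Delta$ equals $\hat\phi_{j^*}^2(r_1-r_2)$.

For a set $H$ of nuisance features, put
$$k_H=|H|+\iota,\qquad T_H=\sum_{i\notin H}\lambda_i,\qquad S_H=\sum_{i\notin H}\lambda_i^2 .$$
For $t>0$, define
$$\Phi_t(\lambda)=\min_H\Big\{k_H+\big(t\,k_H\,T_H^2\big)^{1/3}+t\,S_H\Big\},\qquad \Psi_l=t+\Phi_t(\lambda^{(l)}).$$
The minimum is attained when $H$ indexes the largest $\lambda_i$, so it can be found by sorting.

**Theorem 3.4 (Sample complexity of every layer).** There are universal constants $c,C>0$ and $\varepsilon_0\in(0,1/e)$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$ and $t=\ln(1/\varepsilon)$.

(a) $\mathcal E_l(n)\le\varepsilon$ for every $n\ge C\Psi_l$.

(b) If $\iota=1$ or $\sum_i(\lambda_i^{(l)})^2\ge2$, then $\mathcal E_l(n)>\varepsilon$ for every $1\le n\le c\Psi_l$. Hence $N_l(\varepsilon)\asymp\Psi_l$.

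In the case left out of (b), taking $H=\emptyset$ gives $\Psi_l\le3t$. Therefore, in all cases,
$$\bar N_l:=N_l(\varepsilon)+t\asymp\Psi_l .\tag{1}$$

**What do the three terms mean?** The classifier cancels the features in $H$, at a cost of order one label each. It averages out the others, at cost $tS_H$. The averaged features also act as a ridge penalty of size $T_H/n$, which makes the cancellation inexact and produces the middle term. A free intercept behaves as one more feature that must be cancelled.

**Comparison with the indicator.** The indicator charges $\lambda_i$ for each feature, which can overstate the cost of both strong and weak features. Taking $H=\{i:\sqrt t\,\lambda_i>1\}$, or taking $H$ to be all nuisance features, gives
$$\Psi_l\le t+\min\{3\sqrt t\,r_l,\ d\}.\tag{2}$$

We derive Theorem 3.4 from bounds on the whole learning curve. For $s>0$, let $\kappa(s)$ be the largest $\kappa\ge0$ satisfying $\sum_i\min(\lambda_i,\kappa)=s\kappa$, and set
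$$V(s)=\sum_i\min\big(\lambda_i,\kappa(s)\big)^2 .$$

**Theorem 3.5 (Learning curve).** Let $\iota=0$, $\lambda=\lambda^{(l)}$, $\theta=10^{-4}$ and $\Theta=2\cdot10^4$. For every $n\ge1$,
$$\mathcal E_l(n)\le C\exp\Big(-\frac{cn}{1+V(\theta n)}\Big).$$
If $V(\Theta n)\ge C$, then also
$$\mathcal E_l(n)\ge c\exp\Big(-\frac{Cn}{V(\Theta n)}\Big).$$

### 3.3 When Is the Pre-projection Representation Better?

By (1), $\bar N_l/\bar N_{l'}\asymp\Psi_l/\Psi_{l'}$ for any two layers. Thus $\Psi$ detects every gap larger than a universal constant and gives its order. In particular, $\Psi_{l'}\ge C\Psi_l$ implies $N_l(\varepsilon)<N_{l'}(\varepsilon)$. The next result compares this criterion with $\Delta$.

**Corollary 3.6.** Let $\varepsilon\le\varepsilon_0$, with or without an intercept.

1. **An underweighted relevant feature favors lower layers.** If $\gamma_{j^*}\le\gamma_i$ for every nuisance feature, then $\bar N_l\le C\bar N_{l'}$ whenever $l\le l'$.
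2. **The sign of $\Delta$ can be wrong by the largest possible factor.** For $L=2$ and every $d\ge3$, there is an instance with $\Delta<0$, $N_1\ge cd$ and $N_2\le Ct$. There is another with $\Delta>0$, $N_2\ge cd$ and $N_1\le Ct$.
3. **The failure does not require distribution shift.** For $L=2$ and every $d\ge3$, there is an instance with all $\phi_i=\hat\phi_i=1$ in which $\Delta<0$, $N_1\ge cd^{1/3}$ and $N_2\le Ct$.

Item 1 confirms the qualitative explanation of Xue et al., up to constants, for the actual sample complexity. By (2), the gap in item 2 cannot be of larger order.

## 4 How Much Can Discarding the Head Save?

Suppose the first $l$ layers form the encoder and the remaining $L-l$ form the head. Let
$$D=\max_i\ \hat\phi_{j^*}^2/\hat\phi_i^2,$$
where the maximum is over nuisance features.

**Theorem 4.1.** Let $\varepsilon\le\varepsilon_0$ and $t=\ln(1/\varepsilon)$, with or without an intercept.

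(a) If $L\ge2l$, then
$$\bar N_L\le C\,\Gamma\,\bar N_l,\qquad\text{where }\ \Gamma=\max\{1,\ D^2/t\}^{\,1-l/L}.$$
For all such $l,L$, all $D>0$ and all such $\varepsilon$, some instance has $\bar N_L\ge c\,\Gamma\,\bar N_l$.

(b) If $l<L<2l$, there is an exponent $\omega>0$ depending only on $L/l$ with the following property. For fixed $\varepsilon$ and arbitrarily large $d$, some instance with all $\phi_i=\hat\phi_i=1$ has $N_L/N_l\ge c_\varepsilon d^{\omega}$, where $c_\varepsilon>0$ depends only on $\varepsilon$.

For two layers, the largest saving is therefore of order $\max\{1,D/\sqrt t\}$, whatever the pretraining data and augmentation.

Consider the first example in Corollary 3.7 of Xue et al., where all magnitudes equal one and augmentation damages the relevant feature. There $r_2/r_1$ can be arbitrarily large, yet $\bar N_2\le C\bar N_1$. As long as the relevant feature is represented, a large saving requires either that it be much stronger downstream than some nuisance feature, or that the head be shallower than the encoder.

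## 5 Conclusion

We determined the downstream sample complexity of every layer in the linear contrastive model of Xue et al. (2024). This replaces a comparison of upper bounds with a two-sided comparison of the number of labels needed. It also shows how the benefit of discarding the head depends on the relative depths of head and encoder.

The constants are large and have not been optimized, so the results do not rank layers whose sample complexities are close. The analysis is limited to balanced linear networks and independent binary features. It does not address nonlinear heads.

## A Theoretical Analysis

Unmarked norms are Euclidean for vectors and operator norms for matrices. Auxiliary letters are local to each subsection, except those introduced in A.2.

### A.1 Weights of features: proof of Theorem 3.3

Put $U=W_1$, $P=U^\top U$, $W=W_L\cdots W_1$ and $K=W^\top W$. Repeated use of balancedness gives
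$$(W_l\cdots W_1)^\top(W_l\cdots W_1)=P^l,\qquad (W_L\cdots W_2)^\top(W_L\cdots W_2)=(UU^\top)^{L-1}.$$
Let $M=\operatorname{diag}(\phi_i^2+\sigma^2)$, $B=\operatorname{diag}(\beta_i)$ and $Y=M^{1/2}KM^{1/2}$. Then
$$\mathcal L=-2\operatorname{tr}(KMB)+\operatorname{tr}(KMKM)=\|Y-B\|_F^2-\|B\|_F^2 .$$

**Part (a).** The matrix $Y$ ranges over positive semidefinite matrices of rank at most $p$. By the Eckart–Young theorem, the unique optimal $Y$ keeps the entries of $B$ indexed by $\mathcal I$. So $K=\operatorname{diag}(\gamma_i^{2L}1_{i\in\mathcal I})$, and the Gram matrix of layer $l$ is $P^l=K^{l/L}$.

**Part (b).** We follow the scheme of Bah et al. (2022) for the squared loss, and add an argument that excludes a loss of rank in the limit.

Gradient flow preserves balancedness (Arora et al., 2018). With $R=MB-MKM$ we have $\nabla_W\mathcal L=-4WR$, and hence the closed equation
$$\dot U=4(UU^\top)^{L-1}UR=4UP^{L-1}R.\tag{3}$$
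The loss is nonincreasing, so $K$ stays bounded. By balancedness, all weights stay bounded. By Łojasiewicz's theorem, a bounded trajectory of an analytic gradient flow converges to a critical point. We mark limits with a star.

Multiplying (3) by $U^\top$ gives $K_*R_*=0$, that is, $Y_*B=Y_*^2$. Thus $Y_*$ and $B$ commute. In a common eigenbasis, each eigenvalue of $Y_*$ is zero or equals that of $B$. Since $B\succ0$, the matrix $R_*=M^{1/2}(B-Y_*)M^{1/2}$ is positive semidefinite with rank $d-\operatorname{rank}K_*$. Its range lies in $\ker K_*$ and so equals it. Hence $R_*$ is positive definite on $\ker K_*=\ker P_*$.

Assume that the initial $U$ has rank $\rho=\min(p,d)$. Equation (3) has the form $\dot U=UA$ with $A$ continuous in time, so the rank is $\rho$ at all finite times. Let $\nu>0$ be the $\rho$-th largest eigenvalue of $P$. Since $\dot P=4(P^LR+RP^L)$, at almost every time
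$$\dot\nu=8\nu^L\,v^\top Rv$$
for a corresponding unit eigenvector $v$. If $\nu\to0$, then $v^\top P_*v\to0$, so $v$ approaches $\ker P_*$. Then $\dot\nu>0$ at almost all large times, which is a contradiction. Thus $\operatorname{rank}K_*=\rho$. For $p\ge d$ this gives $Y_*=B$, as required.

Now let $p<d$, with distinct $\beta_i$. Then $Y_*$ is diagonal and supported on a set $J$ of size $p$. If $J\ne\mathcal I$, choose $i\in J$ and $j\notin J$ with $\beta_j>\beta_i$, and perturb $U_*$ in the direction $E=U_*e_ie_j^\top$.

Since $U_*e_j=0$, the first variation of $UU^\top$ is zero, and that of $K$ is $\gamma_i^{2L}(e_ie_j^\top+e_je_i^\top)$. The first variation of $UR$ is therefore $M_{jj}(\beta_j-\beta_i)E$. So $E$ is an eigenvector of the linearization of (3), with eigenvalue
$$4\gamma_i^{2L-2}M_{jj}(\beta_j-\beta_i)>0.$$

Every $U$ extends to balanced weights by taking $W_l=(UU^\top)^{1/2}$ for $l\ge2$. The time-one map of (3) is thus defined everywhere, and it is smooth with invertible derivative. For such a map, the points whose iterates converge to a fixed point where the derivative has an eigenvalue of modulus above one form a null set (Lee et al., 2019, Theorem 2). Rank-deficient initial values also form a null set. ∎

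### A.2 Structure of the SVM solution

Fix a layer, number its nuisance features $1,\dots,m$, and put $\Lambda=\operatorname{diag}(\lambda_i)$. We take $\iota=0$ until the last part of A.6.

After an isometry and a rescaling, the signed examples $y_jf_l(x_j)$ become $z_j=(1,\Lambda^{1/2}\Xi e_j)$. Here $\Xi$ is an $m\times n$ matrix of independent uniform signs, with rows $\xi_i\in\{\pm1\}^n$. The signed test example is $(1,\Lambda^{1/2}\zeta)$, where $\zeta$ is an independent uniform sign vector.

Let $v$ be the shortest vector in the convex hull of the $z_j$. The SVM solution is $v/\|v\|^2$, by the following standard argument. This vector is feasible because $\langle v,z_j\rangle\ge\|v\|^2$ for all $j$. Every feasible $w$ has $\langle w,v\rangle\ge1$, and hence $\|w\|\ge1/\|v\|$.

Let $\mathcal S_n$ be the probability simplex, and define
$$G=\Xi^\top\Lambda\Xi,\qquad q\in\arg\min_{q'\in\mathcal S_n}q'^\top Gq',\qquad F=q^\top Gq,\qquad a=\Lambda\Xi q .$$
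Then $v=(1,\Lambda^{1/2}\Xi q)$, so $a$ does not depend on the choice of $q$. The signed test score is $(1+\langle a,\zeta\rangle)/(1+F)$, and therefore
$$\mathcal E(n)=\mathbb P(\langle a,\zeta\rangle\le-1).\tag{4}$$
The optimality conditions for $q$ are
$$(Gq)_j\ge F\ \text{ for all }j,\qquad\text{with equality if }q_j>0.\tag{5}$$

### A.3 Probabilistic tools

A variable $X$ is $s$-sub-Gaussian if $\mathbb Ee^{vX}\le e^{s^2v^2/2}$ for all real $v$. It then satisfies $\mathbb P(|X|>s\sqrt{2u})\le2e^{-u}$ and $\mathbb Ee^{X^2/(4s^2)}\le\sqrt2$. For a uniform sign vector $\xi$, the sum $\langle\xi,v\rangle$ is $\|v\|$-sub-Gaussian. Khintchine's inequality gives $\mathbb E|\langle\xi,v\rangle|\ge\|v\|/\sqrt2$.

We use three further results.

**Norm bounds** (Hsu et al., 2012). If $z$ has independent 1-sub-Gaussian coordinates and $B$ is a fixed matrix, then
$$\mathbb P\big(\|Bz\|>\|B\|_F+\sqrt{2u}\,\|B\|\big)\le e^{-u}.\tag{6}$$
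Integration gives $(\mathbb E\|Bz\|^u)^{1/u}\le C(\|B\|_F+\sqrt u\,\|B\|)$ for $u\ge1$. Applying (6) to $z=\Xi v$, over a $1/2$-net of at most $5^n$ unit vectors $v$, gives
$$\mathbb P(\|B\Xi\|>7\sqrt n)\le e^{-n}\qquad\text{whenever }\|B\|\le1\text{ and }\|B\|_F^2\le n.\tag{7}$$

**Decoupling** (Foucart & Rauhut, 2013, Theorem 8.11). Let $z$ have independent centered coordinates, and let $z'$ be an independent copy. For vectors $x_{jk}$ and a convex function $\varphi$,
$$\mathbb E\varphi\Big(\sum_{j\ne k}z_jz_kx_{jk}\Big)\le\mathbb E\varphi\Big(4\sum_{j,k}z_jz'_kx_{jk}\Big).$$

**Lower tails** (Montgomery-Smith, 1990). Let $\mathcal K(a,\tau)=\inf_{a=a'+a''}(\|a'\|_1+\tau\|a''\|)$. There is a universal $C_0\ge1$ such that, for fixed $a\ne0$ and $\tau>0$,
$$\mathbb P\big(\langle a,\zeta\rangle>\mathcal K(a,\tau)/C_0\big)\ge C_0^{-1}e^{-C_0\tau^2}.\tag{8}$$

The next lemma is a standard form of the small-ball method.

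**Lemma A.1.** Let $z_i$ be finitely many independent random vectors in $\{\pm1\}^{d'}$, and let $b_i\ge0$. Put
$$Z=\sup_{\|v\|=1}\Big|\sum_ib_i\big(|\langle z_i,v\rangle|-\mathbb E|\langle z_i,v\rangle|\big)\Big|.$$
Then $\mathbb EZ\le4\|b\|\sqrt{d'}$. If each $z_i$ becomes uniform on the cube when multiplied by an independent uniform sign, then
$$\mathbb P\big(Z>8\|b\|\sqrt{d'+u}\big)\le e^{-u}.$$

*Proof.* Let $Y=\sum_ib_i\epsilon_iz_i$, with independent uniform signs $\epsilon_i$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give $\mathbb E\varphi(Z)\le\mathbb E\varphi(4\|Y\|)$ for every convex increasing $\varphi$. The first claim follows from $\mathbb E\|Y\|^2=d'\|b\|^2$.

In the second case, $Y$ has independent $\|b\|$-sub-Gaussian coordinates. Thus $\mathbb E\exp(Z^2/(64\|b\|^2))\le2^{d'/2}$, and Markov's inequality applies. ∎

### A.4 The upper bound

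**Proposition A.2.** There is a universal $\eta_0\in(0,\theta/2]$ such that, with $V=V(\theta n)$ and $1\le u\le\eta_0n$,
$$\mathbb P\big(|\langle a,\zeta\rangle|>C\sqrt{uV/n}\big)\le Ce^{-u}.$$

*Proof.* Let $\kappa=\kappa(\theta n)$ and $H=\{i:\lambda_i>\kappa\}$. Let $R$ be the complement of $H$, and let $k=|H|$. Subscripts $H$ and $R$ restrict to these features. The definition of $\kappa$ gives $k\le\theta n$. This includes the case $\kappa=0$, which occurs exactly when $m<\theta n$.

We work on the intersection of a bounded number of events, each of which fails with probability at most $2e^{-u}$. Write $\bar q=\mathbf 1/n$.

**Step 1: weights that cancel the strong features.** Let $A=[\mathbf 1,\ \Xi_H^\top]\in\mathbb R^{n\times(k+1)}$, and note that $k+1+u\le3\theta n$. Lemma A.1 for the rows of $A$, together with Khintchine's inequality, (7) and (6), gives
$$\|Aw\|_1\ge\frac n2\|w\|\ \text{ for all }w,\qquad\|A\|\le8\sqrt n,\qquad\|\Xi_H\bar q\|\le\frac{\sqrt k+\sqrt{2u}}{\sqrt n}\le\frac14.\tag{9}$$
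The convex set $A^\top[-1,1]^n$ has support function $\|Aw\|_1$, so it contains the ball of radius $n/2$. Hence there is a vector $\delta^0$ with
$$A^\top\delta^0=(0,-\Xi_H\bar q),\qquad\|\delta^0\|_\infty\le\frac2n\|\Xi_H\bar q\|\le\frac1{2n}.\tag{10}$$
Thus $q^0=\bar q+\delta^0$ lies in $\mathcal S_n$ and satisfies $\Xi_Hq^0=0$.

If $\kappa=0$, then $R$ is empty, so $F=0$ and $a=0$. This finishes that case.

Otherwise, dividing $\lambda$ by $\kappa$ divides both $a$ and $\sqrt V$ by $\kappa$, so we may assume $\kappa=1$. Write $T=T_H$ and $S=S_H$. Then $T=\theta n-k$ and $V=k+S$. Put $G_R=\Xi_R^\top\Lambda_R\Xi_R$. By (7),
$$\|\Lambda_R\Xi_R\|\le\|\Lambda_R^{1/2}\Xi_R\|\le7\sqrt n,\qquad\|G_R\|\le49n.\tag{11}$$
Optimality of $q$ and the bound $\|q^0\|\le3/(2\sqrt n)$ now give
$$q^\top G_Rq\le F\le q^{0\top}G_Rq^0\le C.\tag{12}$$

**Step 2: the case $V\ge\eta_0n$.** Since $\lambda_i\le1$ on $R$, we have $\|a_R\|^2\le\sum_{i\in R}a_i^2/\lambda_i\le F$.

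By (5), $\Xi_H^\top a_H+G_Rq\ge0$ coordinatewise. Writing $x_-$ for the negative part of $x$ and using (9) and (11), we get
$$\frac n8\|a_H\|\le\frac12\Big(\|\Xi_H^\top a_H\|_1-n\langle\Xi_H\bar q,a_H\rangle\Big)=\|(\Xi_H^\top a_H)_-\|_1\le\|G_Rq\|_1\le7n\sqrt F.$$
So $\|a\|\le C$. Conditionally on $\Xi$, with probability at least $1-2e^{-u}$,
$$|\langle a,\zeta\rangle|\le C\sqrt u\le C\eta_0^{-1/2}\sqrt{uV/n}.$$

In the remaining steps, $V<\eta_0n$. The constants in those steps do not depend on $\eta_0$, which we choose sufficiently small. Put $\eta^2=(V+u)/n\le2\eta_0$.

**Step 3: the optimal weights are nearly uniform.** We now have $T\ge\theta n/2$ and $S\le\eta_0n$. Apply Lemma A.1 to the rows $\xi_i$ with $i\in R$, with $b_i=\lambda_i$. For all unit vectors $v$,
$$\sum_{i\in R}\lambda_i|\langle\xi_i,v\rangle|\ge T/\sqrt2-8\sqrt{2nS}\ge T/2 .$$
By Cauchy–Schwarz, $G_R\succeq(T/4)I\succeq(\theta n/8)I$.

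Let $g=G_R\bar q-T\bar q$. Its coordinates are
$$g_j=\frac1n\sum_{i\in R}\lambda_i\sum_{j'\ne j}\xi_{ij}\xi_{ij'}.$$
Decoupling bounds $\mathbb E\|g\|^u$ by $\mathbb E\|4\,\Xi_R'^\top\Lambda_R\Xi_R\bar q\|^u$, where $\Xi'$ is an independent copy of $\Xi$. Apply the moment form of (6), first to $\Xi'$ and then to $\Xi$. This gives
$$(\mathbb E\|g\|^u)^{1/u}\le C(\sqrt n+\sqrt u)\,\frac{\sqrt S+\sqrt u}{\sqrt n}.$$
By Markov's inequality, $\|g\|\le C\eta\sqrt n$ with probability at least $1-e^{-u}$.

Put $\delta=q-\bar q$. Both $\delta$ and $\delta^0$ are orthogonal to $\mathbf 1$. Expanding $q^\top G_Rq\le q^{0\top}G_Rq^0$ around $\bar q$ therefore yields
$$\frac{\theta n}8\|\delta\|^2\le2\|g\|\big(\|\delta\|+\|\delta^0\|\big)+49n\|\delta^0\|^2 .$$
By (9) and (10), $\|\delta^0\|\le C\eta/\sqrt n$. It follows that
$$\|\delta\|\le C\eta/\sqrt n.\tag{13}$$

**Step 4: the strong features receive little weight.** Let $J=\{j:q_j>0\}$. Outside $J$ we have $\delta_j=-1/n$, so
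$$|J^c|\le n^2\|\delta\|^2\le C\eta^2n\le n/1024 .$$
Set $w=(T/n-F,\ a_H)$. By (5), $Aw=-(g+G_R\delta)$ on $J$. Splitting the $\ell_1$ norm between $J$ and $J^c$ gives
$$\frac n2\|w\|\le\|Aw\|_1\le\sqrt n\,\|g+G_R\delta\|+\sqrt{|J^c|}\cdot8\sqrt n\,\|w\|\le C\eta n+\frac n4\|w\|.$$
Hence $\|a_H\|\le C\eta$.

**Step 5: the test score.** Let $h=\Xi_R^\top\Lambda_R\zeta_R$. Then
$$\langle a,\zeta\rangle=\langle h,\bar q\rangle+X,\qquad X=\langle a_H,\zeta_H\rangle+\langle h,\delta\rangle .$$
Given $\zeta$, the coordinates of $h$ are independent and $\sqrt S$-sub-Gaussian. We may therefore add the events $|\langle h,\bar q\rangle|\le\sqrt{2uS/n}$ and $\|h\|\le C\sqrt{nS}$. It remains to bound $X$.

Suppose $u\le V$, so that $\eta^2\le2V/n$. Given $\Xi$, the variable $X$ is a sum of independent signs with coefficient vector $(a_H,\Lambda_R\Xi_R\delta)$. By Step 4, (11) and (13), this vector has norm at most $C\eta$. So $|X|\le C\eta\sqrt u\le C\sqrt{uV/n}$, except with probability $2e^{-u}$.

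Suppose instead $u>V$, so that $\eta^2\le2u/n$. Cauchy–Schwarz gives
$$|X|\le\sqrt k\,\|a_H\|+\|h\|\|\delta\|\le C\eta(\sqrt k+\sqrt S)\le C\sqrt{uV/n}.\qquad∎$$

Now take $u=cn/(1+V)$ with $c$ small. Proposition A.2 gives
$$\mathbb P\big(|\langle a,\zeta\rangle|>1/2\big)\le C\exp\Big(-\frac{cn}{1+V(\theta n)}\Big).\tag{14}$$
If $u<1$, this bound holds trivially for $C\ge e$. By (4), the upper bound of Theorem 3.5 follows.

### A.5 The lower bound

We first show that the SVM cannot suppress a feature cheaply when the other features have a nondegenerate Gram matrix. Put $G_{-i}=G-\lambda_i\xi_i\xi_i^\top$.

**Lemma A.3.** Suppose $G_{-i}\succeq n\kappa I$ with $\kappa>0$. Let $q^{(i)}$ minimize the quadratic form of $G_{-i}$ on $\mathcal S_n$. Then
$$|a_i|\ge\tfrac12\min(\lambda_i,\kappa)\,|\langle\xi_i,q^{(i)}\rangle|.$$

*Proof.* Put $s=\langle\xi_i,q\rangle$ and $s_0=\langle\xi_i,q^{(i)}\rangle$, so that $a_i=\lambda_is$. Add the optimality conditions
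$$\langle Gq,\ q^{(i)}-q\rangle\ge0,\qquad\langle G_{-i}q^{(i)},\ q-q^{(i)}\rangle\ge0.$$
Since $\|\xi_i\|^2=n$, this gives
$$a_i(s_0-s)\ge n\kappa\|q-q^{(i)}\|^2\ge\kappa(s_0-s)^2 .$$
Hence $|s_0-s|\le|a_i|/\kappa$, and so $|s_0|\le|a_i|(1/\kappa+1/\lambda_i)$. ∎

**Lemma A.4.** Let $z\in\{\pm1\}^n$ have independent coordinates of mean $\mu\in[0,1/2]$, and let $X=\langle z,v\rangle$. Then $\mathbb E|X|\ge0.3\|v\|$. If $v\in\mathcal S_n$, then $|X|\ge\frac12\max(\mu,n^{-1/2})$ with probability at least $1/16$.

*Proof.* We have $\mathbb EX^2=\mu^2\langle\mathbf 1,v\rangle^2+(1-\mu^2)\|v\|^2$. Each centered coordinate has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so $\mathbb E(X-\mathbb EX)^4\le3(\operatorname{Var}X)^2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb EX^4\le(1+\sqrt3)^2(\mathbb EX^2)^2\le8(\mathbb EX^2)^2.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/8)^{1/2}\ge\sqrt{3/32}\,\|v\|$.

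For $v\in\mathcal S_n$, we have $\mathbb EX^2\ge\max(\mu^2,1/n)$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\mathbb EX^2/4)\ge9/128$. ∎

*Proof of the lower bound in Theorem 3.5.* Let $\kappa=\kappa(\Theta n)$, $b_i=\min(\lambda_i,\kappa)$ and $V=\sum_ib_i^2$. Put $C_1=256C_0$, and assume $V\ge4C_1^2$. Then $\kappa>0$. Define
$$\mu_i=C_1b_i/V\le\tfrac12,\qquad\nu_i=\min(1,\sqrt n\,\mu_i),\qquad\tau^2=n\sum_i\mu_i^2=C_1^2n/V.$$
Let $\mathbb Q$ be the law under which the entries of $\Xi$ are independent signs and those in row $i$ have mean $\mu_i$. We find an event that has constant probability under $\mathbb Q$, and then transfer it to $\mathbb P$.

Fix $i$, and put $B_i=\sum_{j\ne i}b_j$. Then $B_i\ge(\Theta n-1)\kappa\ge\Theta n\kappa/2$. Apply Lemma A.1 under $\mathbb Q$ to the other rows. It gives
$$\mathbb E_{\mathbb Q}Z\le4\sqrt{n\kappa B_i}\le0.04B_i.$$
Thus $Z\le0.1B_i$ with probability at least $1/2$. On that event, Lemma A.4 gives $\sum_{j\ne i}b_j|\langle\xi_j,v\rangle|\ge0.2B_i$ for all unit vectors $v$. By Cauchy–Schwarz and $\lambda_j\ge b_j$,
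$$G_{-i}\succeq0.04B_iI\succeq n\kappa I .$$

This event and $q^{(i)}$ are independent of $\xi_i$. Also, $\nu_i\max(\mu_i,n^{-1/2})=\mu_i$. Lemmas A.3 and A.4 therefore show that the event
$$E_i=\{\nu_i|a_i|\ge b_i\mu_i/4\}$$
has $\mathbb Q(E_i)\ge1/32$.

Since $\sum_ib_i\mu_i=C_1$, the variable $C_1^{-1}\sum_ib_i\mu_i1_{E_i}$ lies in $[0,1]$ and has mean at least $1/32$. It is thus at least $1/64$ with probability at least $1/64$. Hence
$$\mathbb Q(E)\ge\frac1{64},\qquad\text{where }E=\Big\{\sum_i\nu_i|a_i|\ge C_0\Big\}.$$
By Cauchy–Schwarz,
$$\mathbb Q(E)^2\le\mathbb P(E)\,\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\mathbb P(E)\prod_i(1+\mu_i^2)^n\le\mathbb P(E)\,e^{\tau^2}.$$

Finally, $\|\nu\|_\infty\le1$ and $\|\nu\|\le\tau$. So on $E$ we have $\mathcal K(a,\tau)\ge\sum_i\nu_i|a_i|\ge C_0$. Apply (8) conditionally on $\Xi$, and use (4) and the symmetry of $\zeta$. This gives
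$$\mathcal E(n)\ge2^{-12}C_0^{-1}e^{-(1+C_0)\tau^2}\ge c\,e^{-Cn/V}.\qquad∎$$

### A.6 Sample complexity: proof of Theorem 3.4

**Lemma A.5.** Let $\iota=0$ and $s,t>0$.

(i) If $s\ge2\Phi_t$, then $tV(s)\le s$.

(ii) If $tV(s)\le s$, then $\Phi_t\le3s$.

*Proof.* Write $\kappa=\kappa(s)$, and drop the subscript $H$ from $k_H,T_H,S_H$.

For (i), take $H$ attaining $\Phi_t$. Then $s\kappa\le k\kappa+T$ and $k\le s/2$, so $\kappa\le2T/s$. Therefore
$$tV(s)\le tk\kappa^2+tS\le4\Phi_t^3/s^2+\Phi_t\le s.$$

For (ii), take $H=\{i:\lambda_i>\kappa\}$. Then $k\le s$, $T\le s\kappa$ and $V(s)=k\kappa^2+S$. Hence $tS\le s$ and $tkT^2\le s^2\,tk\kappa^2\le s^3$. ∎

We also use $\Phi_{At}\le A\Phi_t$ for $A\ge1$, which is immediate from the definition. Below, $A$ is a large universal constant.

**Part (a) without an intercept.** Suppose $n\ge(2A/\theta)\Psi$. Then $\theta n\ge2\Phi_{At}$, so Lemma A.5(i) gives $V(\theta n)\le n/(At)$. Also $1\le n/(At)$. The right side of (14) is thus at most $Ce^{-cAt/2}$. This is at most $e^{-t}$ for large $A$, since $t\ge1$.

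**Part (b) without an intercept.** First suppose $n\le t/4$. Write $\langle a,\zeta\rangle=\langle h,q\rangle$, where $h=\Xi^\top\Lambda\zeta$. Given $\zeta$, the $h_j$ are independent and symmetric. They satisfy $\mathbb Eh_j^2\ge2$ and $\mathbb Eh_j^4\le3(\mathbb Eh_j^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(h_j\le-1)\ge1/24$. If every $h_j\le-1$, the SVM makes a mistake. Hence $\mathcal E(n)\ge24^{-n}>e^{-t}$.

Now suppose $t/4<n\le\Psi/(4+3\Theta A)$. Then $\Phi_t=\Psi-t>3\Theta An$, so $\Phi_{t/A}>3\Theta n$. Lemma A.5(ii) gives
$$V(\Theta n)>\Theta An/t>\Theta A/4.$$
For large $A$, Theorem 3.5 applies and yields $\mathcal E(n)\ge ce^{-t/2}$. This exceeds $\varepsilon$ when $\varepsilon_0$ is small enough.

**The free intercept.** Append the constant coordinate $\sqrt{\lambda_0}$ to the rescaled representation. In the signed examples it becomes $\sqrt{\lambda_0}\,y_j$. The labels are uniform signs independent of $\Xi$, so this is one more nuisance feature, of strength $\lambda_0$. The SVM without intercept on the enlarged data minimizes $\|w\|^2+b^2/\lambda_0$ under the original constraints.

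Let $a,\zeta,F$ refer to the enlarged problem. We claim that, for fixed $n$ and all large $\lambda_0$,
$$\mathbb P(\langle a,\zeta\rangle\le-1)\le\mathcal E^{\iota=1}(n)\le\mathbb P(|\langle a,\zeta\rangle|>1/2).\tag{15}$$
The sample space is finite, so it suffices to check the two inclusions of events for each outcome separately.

Suppose both labels occur in the training set. Then the solution with a free intercept is unique. Indeed, $w$ is nonzero and is unique by strict convexity. If two values of $b$ were feasible for it, their midpoint would make all constraints strict, and $w$ could be shortened.

The penalized solutions have $\|w\|\le1$, by comparison with the unit vector of the relevant feature. Their intercepts are then bounded by the constraints. Every limit point as $\lambda_0\to\infty$ solves the free problem, so the penalized solutions converge to its solution.

Moreover, $F\le\sum_{i\ge1}\lambda_i$, as one sees by putting weight $1/2$ on each of two examples with opposite labels. Recall that the signed test score is $(1+\langle a,\zeta\rangle)/(1+F)$. If its limit is positive, then eventually $\langle a,\zeta\rangle>-1$. If its limit is nonpositive, then eventually $\langle a,\zeta\rangle<-1/2$.

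Suppose instead that all training labels agree. Then $a_0\zeta_0=\lambda_0$ if the test label agrees with them, and $a_0\zeta_0=-\lambda_0$ otherwise. The other terms of $\langle a,\zeta\rangle$ total at most $\sum_{i\ge1}\lambda_i$ in absolute value. Both inclusions again hold, which proves (15).

For large $\lambda_0$, every set attaining $\Phi_t(\lambda_0,\lambda)$ contains the new feature. The value of that minimum is therefore exactly $\Phi_t(\lambda)$ with $\iota=1$. Also $\lambda_0^2\ge2$. The arguments above bound the two outer terms of (15), which proves both parts for $\iota=1$. ∎

### A.7 Comparing layers

For all examples, take $p=d$, $\sigma=0$ and $\phi_i=1$. Then $\gamma_i^L=1-\alpha_i$, so any positive ratios $\gamma_i/\gamma_{j^*}$ can be realized. Since $p=d$, Theorem 3.3(b) applies to these examples.

**Proof of Corollary 3.6.** Item 1 follows from (1), because $\Phi_t$ is nondecreasing in each $\lambda_i$, and each $\lambda_i^{(l)}$ is nondecreasing in $l$.

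For the other items, let $m=d-1$. Any two positive vectors $\lambda^{(1)},\lambda^{(2)}$ are obtained by setting
$$\gamma_i^2/\gamma_{j^*}^2=\lambda_i^{(2)}/\lambda_i^{(1)},\qquad\hat\phi_{j^*}=1,\qquad\hat\phi_i^2=(\lambda_i^{(1)})^2/\lambda_i^{(2)}.$$

For item 2, use the vectors $(2m,1/m,\dots,1/m)$ and $(1,\dots,1)$, in either order. The first has the larger indicator, and $H=\{1\}$ shows that it has $\Psi\le Ct$. The second has $k_H+tS_H\ge m$ for every $H$. Theorem 3.4 gives the claim.

For item 3, take
$$\lambda^{(1)}=(m,m^{-1/2},\dots,m^{-1/2}),\qquad\lambda_i^{(2)}=(\lambda_i^{(1)})^2.$$
Then all $\hat\phi_i=1$ and $r_1<r_2$. The choice $H=\{1\}$ gives $\Psi_2\le Ct$. At layer 1, every $H$ falls into one of three cases:

- If $1\notin H$, then $S_H\ge m^2$.
- If $|H|\ge m/2$, then $k_H\ge m/2$.
- Otherwise, $k_H\ge1$ and $T_H\ge\sqrt m/2$.

Thus $\Psi_1\ge cm^{1/3}$, and Theorem 3.4 applies. ∎

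**Proof of Theorem 4.1(a).** Note that $\Phi_t(\lambda)=\Phi_1(\sqrt t\,\lambda)$. Put
$$s=L/l\ge2,\qquad x=\sqrt t\,\lambda^{(l)},\qquad x'=\sqrt t\,\lambda^{(L)},\qquad A=\sqrt\Gamma\ge1.$$
The definition of $\lambda^{(l)}$ gives
$$x_i'=\Big(\frac{\hat\phi_{j^*}^2}{\sqrt t\,\hat\phi_i^2}\Big)^{s-1}x_i^s\le(Ax_i)^s .$$
Let $H$ attain $\Phi=\Phi_1(x)$, and put $S=\sum_{i\notin H}x_i^2$. Define $H'=H\cup\{i:Ax_i>1\}$. Then
$$k_{H'}\le k_H+A^2S\le\Gamma\Phi.$$
Outside $H'$ we have $x_i'\le(Ax_i)^2\le1$, because $s\ge2$. Hence
$$\sum_{i\notin H'}(x_i')^2\le\sum_{i\notin H'}x_i'\le A^2S\le\Gamma\Phi.$$
Each of the three terms for $x'$ and $H'$ is thus at most $\Gamma\Phi$. So $\Psi_L\le3\Gamma\Psi_l$, and (1) gives the upper bound.

For sharpness, first suppose $D^2\le t$. Then $\Gamma=1$, and equal $\gamma_i$ give $\bar N_L=\bar N_l$.

If $D^2>t$, take $m$ nuisance features with $\hat\phi_{j^*}^2/\hat\phi_i^2=D$, and choose their weights so that $x_i'=1$. Then $x_i=1/A$. We have $\Psi_L\ge m$, while $H=\emptyset$ gives
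$$\Psi_l\le t+1+m^{2/3}+m/\Gamma.$$
For large $m$, it follows that $\Psi_L/\Psi_l\ge\Gamma/2$. ∎

**Proof of Theorem 4.1(b).** Let $s=L/l\in(1,2)$ and $\delta=(2-s)/4$. Take all $\hat\phi_i=1$, so that $\lambda_i^{(L)}=(\lambda_i^{(l)})^s$. At layer $l$, use $M$ weak features of strength $M^{-1/4}$ and $\lceil M^{1/2-\delta}\rceil$ strong features of strength $M^{\delta/2}$. Then $d\asymp M$.

For $H=\emptyset$ we have $T_H\le3M^{3/4}$ and $S_H\le3M^{1/2}$. So $\Psi_l\le CtM^{1/2}$.

At layer $L$, every $H$ falls into one of three cases:

- If $H$ contains at least half of the weak features, then $k_H\ge M/2$.
- If $H$ omits at least half of the strong features, then $S_H\ge\frac12M^{1/2+(s-1)\delta}$.
- Otherwise, $k_H\ge\frac12M^{1/2-\delta}$ and $T_H\ge\frac12M^{1-s/4}$. Hence $(k_HT_H^2)^{1/3}\ge\frac12M^{1/2+\delta/3}$.

Therefore $\Psi_L\ge\frac12M^{1/2+\omega}$, with $\omega=\delta\min\{s-1,1/3\}>0$. Theorem 3.4 completes the proof. ∎
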